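\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=1.2in,vmargin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\EJ}{\mathbb{E}_{\mathbf{J}}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf{z}}}
\newcommand{\NI}{\mathcal{N}_{\infty}}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\TL}{\mathcal{T}_{\lambda}}
\newcommand{\TM}{\mathcal{T}_{\mu}}
\newcommand{\TX}{\mathcal{T}_{\mathbf{x}}}
\newcommand{\gz}{g_{\mathbf{z}}}
\newcommand{\FH}{f_{\mathcal{H}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A Short Proof of the Optimal Rates for\\ Nystr\"om Stochastic Gradient Methods}
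\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonparametric regression, Lin and Rosasco proved that stochastic gradient methods with mini-batches and multiple passes keep their optimal learning rates when restricted to a Nystr\"om subspace. We give a short proof of their theorem. Instead of estimating the Nystr\"om projection in operator norm, we use second moments to construct one function in the subspace that is close to the target, and we expand the iterates around it. The only result quoted in this proof is Bernstein's inequality for random vectors in a Hilbert space. The argument also weakens the hypotheses: the subsampling level loses a factor $\log n$, and the admissible step-size grows with the mini-batch size.
\end{abstract}

\section{Introduction}
A supervised learning algorithm turns $n$ input-output pairs into a rule for predicting new outputs. Kernel methods do so at minimax optimal rates \cite{CD07}, but they involve an $n\times n$ kernel matrix. Two common ways to lower the cost are stochastic gradient methods (SGM) with early stopping \cite{LRa}, and Nystr\"om subsampling \cite{WS01,RCR15}, which confines the estimator to the span of $m\ll n$ kernel functions. Lin and Rosasco \cite{LR} combined the two in an algorithm called NySGM, and showed that it still attains the optimal rates.

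Their proof rests on twelve preliminary lemmas and seven propositions. It controls the projection by a noncommutative Bernstein inequality, and carries the regularity of the target through the projection by inequalities for fractional powers of operators. A separate convex-analytic argument bounds the empirical risk of the iterates. Later work on projected algorithms \cite{LC18,LC20,WW26} treats more general problems, and also relies on operator-norm estimates of the projection.

In this paper, we prove the main theorem of \cite{LR} without any of these tools. The proof has three steps.
\begin{enumerate}
\item We find one good function $u$ in the Nystr\"om subspace. A Monte Carlo average approximates the target in the kernel norm, and one pass of Kaczmarz corrections gains the missing factor in the $L^2$-norm.
\item We expand the iterates around $u$. Since $u$ lies in the subspace, the expansion contains only polynomials of a single positive operator, and these are bounded by scalar inequalities.
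\item We use one variance estimate twice: first to bound the empirical risk of the iterates, and then to bound their fluctuation in $L^2$.
\end{enumerate}

Section \ref{sec:learning} recalls the problem and the algorithm. Section \ref{sec:main} states the error bounds, and Section \ref{sec:dis} relates the argument to earlier work. The proofs are in Section \ref{sec:proofs}. The appendix is not needed for the main theorem. It recovers a more technical form of the bound in \cite{LR}, and is the only place where operator concentration is used.

\section{Learning with Nystr\"om Stochastic Gradient Methods}\label{sec:learning}
The setting and the algorithm below are those of \cite{LR}.

\subsection{Learning Problems}
The data $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ are drawn independently from an unknown distribution $\rho$ on $X\times\mR$, with marginal $\rho_X$ on $X$. Let $K$ be a positive semidefinite kernel on $X$, and let $(H_K,\la\cdot,\cdot\ra,\|\cdot\|)$ be its reproducing kernel Hilbert space. Thus $f(x)=\la f,K_x\ra$ for $f\in H_K$, where $K_x=K(x,\cdot)$. One looks for $f\in H_K$ with a small expected risk
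\[
\mcE(f)=\int (f(x)-y)^2\,d\rho(x,y).
\]

\subsection{Nystr\"om Stochastic Gradient Method}
We write $[t]=\{1,\dots,t\}$. Fix a subsampling level $m\le n$, a mini-batch size $b$, a number of iterations $T\geq 3$, and step-sizes $\eta_t>0$.
\begin{alg}[NySGM]\label{alg}
Let $P$ be the orthogonal projection of $H_K$ onto $H_m=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$. Start from $f_1=0$ and set
\[
f_{t+1}=f_t-\frac{\eta_t}{b}\sum_{i=b(t-1)+1}^{bt}(f_t(x_{j_i})-y_{j_i})\,PK_{x_{j_i}},\qquad t\in[T],
\]
where, given $\mathbf z$, the indices $j_1,\dots,j_{bT}$ are independent and uniform on $[n]$.
\end{alg}
Expectation over the indices, with $\mathbf z$ fixed, is denoted by $\EJ$.

\section{Generalization Error Bounds for NySGM}\label{sec:main}
The following assumption is in force throughout.
\begin{as}\label{as:basic}
The kernel is measurable, $H_K$ is separable, and $K(x,x)\le\kappa^2$ on $X$ for some $\kappa\ge1$. The risk $\mcE$ has a minimizer $\FH$ over $H_K$.
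\end{as}
In this section the step-size is constant, $\eta_t=\eta$, with
\begin{equation}\label{eq:eta}
\kappa^2\eta\le\min\Big(1,\frac{b}{4\log T}\Big).
\end{equation}
We write $a_1\lesssim a_2$ if $a_1\le Ca_2$, where $C$ is bounded by a polynomial in $\log(1/\delta)$, $\|\FH\|$ and the constants in the assumptions. In particular, $C$ does not depend on $n,m,b,T$ or the step-sizes. We write $a_1\simeq a_2$ if $a_1\lesssim a_2\lesssim a_1$. The first result needs no regularity or capacity condition.

\begin{thm}\label{thm:simple}
Suppose that $|y|\le M$ almost surely, $\delta\in(0,1)$, $m\ge8\sqrt n\log(4/\delta)$, and \eqref{eq:eta} holds. Take either\\
I) $\eta\simeq(\log n)^{-1}$ and $b=T=\lceil\sqrt n\rceil$, or\\
II) $\eta\simeq n^{-1/2}$, $b=1$ and $T=n$.\\
Then $\EJ[\mcE(f_{T+1})]-\mcE(\FH)\lesssim n^{-1/2}\log n$ with probability at least $1-\delta$.
\end{thm}

Faster rates are obtained under the three remaining assumptions of \cite{LR}. They concern the outputs, the regularity of $\FH$ and the capacity of $H_K$. Let $\TK=\int\la\cdot,K_x\ra K_x\,d\rho_X(x)$ be the covariance operator.

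\begin{as}\label{as:noise}
For some $M>0$ and $\nu>1$, almost surely $\mE[y^{2l}\mid x]\le l!\,M^l\nu$ for all integers $l\ge1$.
\end{as}
\begin{as}\label{as:source}
For some $\zeta\ge0$ and $R>0$, we have $\FH=\TK^\zeta g$ with $\|g\|\le R$.
\end{as}
\begin{as}\label{as:capacity}
For some $\gamma\in[0,1]$ and $c_\gamma>0$, we have $\tr(\TK(\TK+\lambda I)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}

The main theorem is the following.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:noise}--\ref{as:capacity} hold with $\zeta\le1/2$, that \eqref{eq:eta} holds, and that
\begin{equation}\label{eq:m}
m\ge 8\,n^{\frac1{2\zeta+\gamma+1}}\log\frac4\delta,\qquad\delta\in(0,1).
\end{equation}
Then, with probability at least $1-\delta$, for all $t\in[T]$,
\begin{equation}\label{eq:main}
\EJ[\mcE(f_{t+1})]-\mcE(\FH)\lesssim(\eta t)^{-(2\zeta+1)}+(\eta t)^2n^{-\frac{2\zeta+3}{2\zeta+\gamma+1}}
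+\Big(1\vee \eta t\,n^{-\frac1{2\zeta+\gamma+1}}\Big)\frac{\eta\log T}{b}.
\end{equation}
If moreover $\eta T\simeq n^{\frac1{2\zeta+\gamma+1}}$, then on the same event
\begin{equation}\label{eq:stop}
\EJ[\mcE(f_{T+1})]-\mcE(\FH)\lesssim n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}}+\frac{\eta\log n}{b}.
\end{equation}
\end{thm}

These are the conclusions of \cite[Theorem 3.2]{LR}, under weaker hypotheses. That theorem requires $m\gtrsim n^{1/(2\zeta+\gamma+1)}\log n$, and it requires $\eta\lesssim1/\log T$ whatever the value of $b$. Non-constant step-sizes are covered by Theorem \ref{thm:general} below. The next statement is immediate from \eqref{eq:stop}.

\begin{corollary}
In Theorem \ref{thm:main}, let $\eta T\simeq n^{\frac1{2\zeta+\gamma+1}}$ and $\eta/b\lesssim n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}}$. Then, with probability at least $1-\delta$,
\[
\EJ[\mcE(f_{T+1})]-\mcE(\FH)\lesssim n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}}\log n.
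\]
\end{corollary}
All the parameter choices in \cite[Corollaries 3.3 and 3.4]{LR} satisfy these two relations. Apart from the logarithm, the rate is the minimax rate of \cite{CD07}.

\section{Discussions}\label{sec:dis}
We first compare the treatment of subsampling with earlier work. Rudi, Camoriano and Rosasco \cite{RCR15} analyzed Nystr\"om ridge regression by showing that $\|(I-P)\TK^{1/2}\|^2\lesssim\lambda$ with high probability, where $\lambda$ is the regularization parameter. The same estimate is used in \cite{LR}. It also underlies the work of Lin and Cevher on projected spectral algorithms \cite{LC18}, whose journal version \cite{LC20} includes projected SGM. Wang and Wang \cite{WW26} build on the same projection bounds. These three later papers cover other norms, smoother targets and targets outside $H_K$, which we do not consider.

The operator-norm estimate makes $H_m$ approximate all smooth functions at once, and this has a cost. Let $\rho_X$ be uniform on $d$ points and $K(x,x')=\mathbf 1_{\{x=x'\}}$. Then $\|(I-P)\TK^{1/2}\|^2=1/d$ until every point has been drawn, which takes about $d\log d$ draws. In the worst case the estimate therefore needs $m$ of order $\lambda^{-1}\log(1/\lambda)$. Lemma \ref{lem:u} approximates only $\FH$, which is why it is elementary and needs no such logarithm. Table \ref{table} lists the other differences.

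\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.9cm}|p{5.2cm}|p{5.2cm}|}
\hline
Task & Proof in \cite{LR} & Proof given here\\\hline
Subsampling & Operator Bernstein inequality and a projection lemma & Second moments and Markov's inequality\\\hline
Sampling error & Vector and operator Bernstein inequalities & One use of the vector Bernstein inequality\\\hline
Projected bias & Auxiliary iteration, three-term split, Cordes and partial isometry inequalities & Same estimate as the sample variance\\\hline
Empirical risk of the iterates & Three lemmas, with the last-iterate technique of \cite{SZ13} & Special case of the variance estimate\\\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem \ref{thm:main}.}\label{table}
\end{table}

Several ideas in our proof come from elsewhere. The first half of Lemma \ref{lem:u} is Maurey's empirical method \cite{Pi81}; see \cite{Ba17} for related approximations of kernel functions. The second half is the classical telescoping bound for the Kaczmarz or least-mean-squares iteration without noise \cite{CLW96,BBG20}. Raising the confidence by independent repetition is standard. We have not seen these combined to analyze Nystr\"om methods.

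Comparing covariance operators through a Hilbert--Schmidt estimate goes back to \cite{CD07}, and a bound of the type \eqref{eq:c} appears in \cite{GLZ17}. The polynomial estimates are standard for gradient descent \cite{YRC07}. The separation of an iterate into its mean and a sum of martingale differences is from \cite{LRa,LR}. Bounding the risk of the iterates by induction through their own variance is known for one-pass methods \cite{YP08,VPF21}; we apply it to the empirical distribution. Finally, Mourtada and Rosasco \cite{MR22} also avoid matrix concentration, by a different method, in bounding the expected error of ridge regression without subsampling.

We do not revisit the extensions in \cite{LR} to other projections, such as those from leverage score sampling, or to cross-validation.

\section{Proofs}\label{sec:proofs}
In this section Assumptions \ref{as:basic}--\ref{as:capacity} hold with $\zeta\le1/2$. Until the proof of Theorem \ref{thm:main}, we take $0<\lambda\le\kappa^2$ and $0<\delta<1/4$.

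\subsection{Notation}
Let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. Put $\TL=\TK+\lambda I$ and
\[
\|f\|_\lambda^2=\|\TL^{1/2}f\|^2=\|f\|_\rho^2+\lambda\|f\|^2.
\]
The empirical quantities are
\[
\TX=\frac1n\sum_{i=1}^n\la\cdot,K_{x_i}\ra K_{x_i},\qquad \gz=\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad \Ez(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2.
\]
Both $\TK$ and $\TX$ have norm at most $\kappa^2$. Since $\FH$ minimizes the quadratic functional $\mcE$,
\begin{equation}\label{eq:normal}
\TK\FH=\mE[yK_x],\qquad \mcE(f)-\mcE(\FH)=\|f-\FH\|_\rho^2\quad(f\in H_K).
\end{equation}
For $\sigma\ge0$ and $\mu>0$ we have $\sigma^\zeta(\sigma+\mu)^{-1/2}\le\mu^{\zeta-1/2}$. Hence Assumption \ref{as:source} gives
\begin{equation}\label{eq:source}
\|\TM^{-1/2}\FH\|\le R\mu^{\zeta-1/2}\qquad\text{for all }\mu>0.
\end{equation}
The step-sizes enter through
\[
s_t=\sum_{k=1}^t\eta_k,\qquad v_t=\sum_{k=1}^t\frac{\eta_k^2}{\eta_k+\dots+\eta_t},
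\]
and we assume only that
\begin{equation}\label{eq:steps}
\kappa^2\eta_t\le1\quad\text{and}\quad\kappa^2v_t\le b/2\qquad\text{for all }t\in[T].
\end{equation}

\subsection{Preliminary Inequalities}
The first lemma is all that we need to know about subsampling.

\begin{lemma}\label{lem:u}
Let $m\ge8\kappa^2\lambda^{-1}\log(1/\delta)$. With probability at least $1-\delta$, there is $u\in H_m$ such that
\begin{equation}\label{eq:u}
\|u-\FH\|_\lambda\le3R\lambda^{\zeta+1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $k=\lceil\kappa^2/\lambda\rceil$ and $\phi=\TL^{-1}\FH$. Define
\[
h_k=\FH-\frac1k\sum_{i=1}^k\phi(x_i)K_{x_i},\qquad
h_{i+1}=h_i-\kappa^{-2}h_i(x_{i+1})K_{x_{i+1}}\quad(k\le i<2k).
\]
The mean of $h_k$ is $\FH-\TK\phi=\lambda\phi$, and its variance is at most $\kappa^2\|\phi\|_\rho^2/k\le\lambda\|\phi\|_\rho^2$. By \eqref{eq:source},
\[
\mE\|h_k\|^2\le\lambda\|\phi\|_\lambda^2=\lambda\|\TL^{-1/2}\FH\|^2\le R^2\lambda^{2\zeta}.
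\]
Expanding the square gives $\|h_{i+1}\|^2\le\|h_i\|^2-\kappa^{-2}h_i(x_{i+1})^2$. Since $x_{i+1}$ is independent of $h_i$, taking expectations and summing yields
\[
\sum_{i=k}^{2k-1}\mE\|h_i\|_\rho^2\le\kappa^2\,\mE\|h_k\|^2.
\]
So some index $i$ has $\mE\|h_i\|_\rho^2\le\lambda\mE\|h_k\|^2$. As $\|h_i\|\le\|h_k\|$, it also has $\mE\|h_i\|_\lambda^2\le2R^2\lambda^{2\zeta+1}$. The function $u=\FH-h_i$ lies in the span of $K_{x_1},\dots,K_{x_{2k}}$. By Markov's inequality it violates \eqref{eq:u} with probability at most $2/9<1/\mathrm e$.

Finally, $m\ge2k\lceil\log(1/\delta)\rceil$, so we can run this construction on $\lceil\log(1/\delta)\rceil$ disjoint blocks of $x_1,\dots,x_m$. The blocks are independent, and the probability that all of them fail is at most $\delta$.
\end{proof}

For the second lemma we use Bernstein's inequality in the following form (\cite{PS86}; see \cite[Proposition 2]{CD07}). Let $W,W_1,\dots,W_n$ be i.i.d.\ in a separable Hilbert space, with $\mE\|W-\mE W\|^l\le\frac12l!\,D^2B^{l-2}$ for all integers $l\ge2$. Then, with probability at least $1-\delta$,
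\begin{equation}\label{eq:bernstein}
\Big\|\frac1n\sum_{i=1}^nW_i-\mE W\Big\|\le2\Big(\frac Bn+\frac D{\sqrt n}\Big)\log\frac2\delta.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $n\ge\log(1/\delta)$, and put
\[
Q=\kappa+\sqrt{M\nu},\qquad
\epsilon=6Q\Big(\frac{\kappa}{n\sqrt\lambda}+\sqrt{\frac{c_\gamma}{n\lambda^\gamma}}\Big)\log\frac2\delta.
\]
With probability at least $1-2\delta$, the following hold, the second with $c=2+\epsilon^2/\lambda$:
\begin{gather}
\|\TL^{-1/2}(\TX-\TK)\|\le\epsilon,\qquad\|\TL^{-1/2}(\gz-\TK\FH)\|\le\epsilon,\label{eq:eps}\\
\TL\preceq c\,(\TX+\lambda I),\label{eq:c}\\
\Ez(0)\le2M\log(2\mathrm e\nu).\label{eq:y}
\end{gather}
\end{lemma}
\begin{proof}
Let $W:H_K\oplus\mR\to H_K$ be the rank-one operator $(f,a)\mapsto(f(x)+ay)\TL^{-1/2}K_x$. Its Hilbert--Schmidt norm is at most $(\kappa+|y|)\|\TL^{-1/2}K_x\|$. Assumption \ref{as:noise} gives $\mE[|y|^l\mid x]\le l!\,(M\nu)^{l/2}$, so $\mE[(\kappa+|y|)^l\mid x]\le l!\,Q^l$ by Minkowski's inequality. Also $\|\TL^{-1/2}K_x\|^2$ is at most $\kappa^2/\lambda$, and its mean is $\tr(\TK\TL^{-1})\le c_\gamma\lambda^{-\gamma}$. Therefore
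\[
\mE\|W-\mE W\|_{HS}^l\le2^l\,\mE\|W\|_{HS}^l\le l!\,(2Q)^l(\kappa/\sqrt\lambda)^{l-2}c_\gamma\lambda^{-\gamma}.
\]
Apply \eqref{eq:bernstein} with $B=2Q\kappa/\sqrt\lambda$ and $D=3Q\sqrt{c_\gamma\lambda^{-\gamma}}$. Restricting the operator $\frac1n\sum_iW_i-\mE W$ to $H_K$ and to $\mR$ gives \eqref{eq:eps}.

The first bound in \eqref{eq:eps} implies, for every $h\in H_K$,
\[
\|h\|_\lambda^2-\la(\TX+\lambda I)h,h\ra=\la(\TK-\TX)h,h\ra\le\epsilon\|h\|\|h\|_\lambda\le\tfrac12\epsilon^2\|h\|^2+\tfrac12\|h\|_\lambda^2.
\]
Thus $\TL\preceq2(\TX+\lambda I)+\epsilon^2I$, which gives \eqref{eq:c}.

Lastly, $\mE\,\mathrm e^{y^2/(2M)}\le\nu\sum_{l\ge0}2^{-l}=2\nu$, so $\mE\,\mathrm e^{n\Ez(0)/(2M)}\le(2\nu)^n$. By Markov's inequality, \eqref{eq:y} fails with probability at most $\mathrm e^{-n}\le\delta$.
\end{proof}

\subsection{Error Decomposition}
In this subsection and the next two, we fix a sample and a function $u\in H_m$ satisfying \eqref{eq:u}, \eqref{eq:eps} and \eqref{eq:c}, the last with some $c\ge1$.

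Let $A:H_m\to H_m$ be the restriction of $P\TX$. It is self-adjoint, with $\la Ah,h\ra=\la\TX h,h\ra$ and spectrum in $[0,\kappa^2]$. Algorithm \ref{alg} reads
\[
f_{t+1}=f_t-\eta_t(Af_t-P\gz)+\eta_t\xi_t.
\]
Given the earlier mini-batches, $-\xi_t$ is the centered average of $b$ independent vectors $(f_t(x_{j_i})-y_{j_i})PK_{x_{j_i}}$. Hence the $\xi_t$ are martingale differences in $H_m$, and
\begin{equation}\label{eq:xi}
\EJ\|\xi_t\|^2\le\frac{\kappa^2}{b}\,\EJ[\Ez(f_t)].
\end{equation}
With $w=\gz-\TX u$, we have $f_{t+1}-u=(I-\eta_tA)(f_t-u)+\eta_tPw+\eta_t\xi_t$. For a given $t\in[T]$, define the polynomials
\[
p_k(\sigma)=\prod_{i=k+1}^t(1-\eta_i\sigma)\quad(0\le k\le t),\qquad G=\sum_{k=1}^t\eta_kp_k,
\]
where $p_t=1$. Write $\bar f_t=\EJ f_t$. Solving the recursion gives
\begin{equation}\label{eq:expand}
\bar f_{t+1}-u=-p_0(A)u+G(A)Pw,\qquad f_{t+1}-\bar f_{t+1}=\sum_{k=1}^t\eta_kp_k(A)\xi_k.
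\end{equation}
By \eqref{eq:normal},
\begin{equation}\label{eq:decomp}
\EJ[\mcE(f_{t+1})]-\mcE(\FH)=\|\bar f_{t+1}-\FH\|_\rho^2+\EJ\|f_{t+1}-\bar f_{t+1}\|_\rho^2.
\end{equation}

For $\sigma\in[0,\kappa^2]$ we have $0\le p_0(\sigma)\le\dots\le p_t(\sigma)=1$. Since $\eta_k\sigma\le1$,
\[
(\eta_k+\dots+\eta_t)\,\sigma p_k(\sigma)\le\prod_{i=k+1}^t(1+\eta_i\sigma)(1-\eta_i\sigma)\le1,\qquad k\in[t].
\]
Also $\sigma G(\sigma)=1-p_0(\sigma)\le1$ by telescoping. It follows that, for all $\mu\ge0$ and $k\in[t]$,
\begin{equation}\label{eq:filter}
(\sigma+\mu)p_k(\sigma)\le\frac{1+\mu s_t}{\eta_k+\dots+\eta_t},\qquad(\sigma+\mu)G(\sigma)\le1+\mu s_t.
\end{equation}

\subsection{Projected Bias and Sample Variance}
One estimate handles both terms of $\bar f_{t+1}-u$.

\begin{pro}\label{pro:mean}
For all $t\in[T]$,
\[
\|\bar f_{t+1}-\FH\|_\rho\le8cR\,s_t^{-\zeta-1/2}+c\,(1+\lambda s_t)\big(17R\lambda^{\zeta+1/2}+(2+8\kappa R)\epsilon\big).
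\]
\end{pro}
\begin{proof}
Take $\mu=\lambda+1/s_t$. As $c\ge1$, \eqref{eq:c} remains true with $\mu$ in place of $\lambda$. So the operator $U=\TM^{1/2}(A+\mu I)^{-1/2}:H_m\to H_K$ satisfies $\|U\|^2\le c$. For any polynomial $p$ we have $\TM^{1/2}p(A)P\TM^{1/2}=U(A+\mu I)p(A)U^*$, and therefore
\[
\|p(A)Ph\|_\rho\le c\,\|(A+\mu I)p(A)\|\,\|\TM^{-1/2}h\|,\qquad h\in H_K.
\]
Apply this to the two terms of $\bar f_{t+1}-u$ in \eqref{eq:expand}. By \eqref{eq:filter} and $p_0\le p_1$,
\begin{equation}\label{eq:mean}
\|\bar f_{t+1}-u\|_\rho\le2c\mu\,\|\TM^{-1/2}u\|+2c\,(1+\lambda s_t)\|\TM^{-1/2}w\|.
\end{equation}
By \eqref{eq:u}, $\|u-\FH\|\le3R\lambda^\zeta$. With \eqref{eq:source} and $\|\FH\|\le R\kappa^{2\zeta}$, this gives
\[
\|\TM^{-1/2}u\|\le4R\mu^{\zeta-1/2},\qquad\|u\|\le4\kappa R.
\]
Next, $w=(\gz-\TK\FH)+\TK(\FH-u)+(\TK-\TX)u$. By \eqref{eq:eps} and \eqref{eq:u},
\[
\|\TM^{-1/2}w\|\le\|\TL^{-1/2}w\|\le\epsilon+3R\lambda^{\zeta+1/2}+4\kappa R\epsilon.
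\]
Insert these bounds in \eqref{eq:mean}, use $\mu^{\zeta+1/2}\le\lambda^{\zeta+1/2}+s_t^{-\zeta-1/2}$, and add $\|u-\FH\|_\rho\le3R\lambda^{\zeta+1/2}$.
\end{proof}

\subsection{Computational Variance}
We turn to the second term of \eqref{eq:decomp}.

\begin{pro}\label{pro:var}
For all $t\in[T]$,
\[
\EJ\|f_{t+1}-\bar f_{t+1}\|_\rho^2\le2c\kappa^2\Ez(0)\,(1+\lambda s_t)\frac{v_t}b.
\]
\end{pro}
\begin{proof}
Let $e_t=\max_{k\in[t]}\EJ[\Ez(f_k)]$. Martingale differences are orthogonal, and $p_k^2\le p_k$ on $[0,\kappa^2]$. Hence \eqref{eq:expand}, \eqref{eq:filter} and \eqref{eq:xi} give, for every $\mu\ge0$,
\begin{equation}\label{eq:var}
\begin{split}
\EJ\|(A+\mu I)^{1/2}(f_{t+1}-\bar f_{t+1})\|^2&=\sum_{k=1}^t\eta_k^2\,\EJ\la(A+\mu I)p_k(A)^2\xi_k,\xi_k\ra\\
&\le(1+\mu s_t)\frac{\kappa^2v_t}b\,e_t.
\end{split}
\end{equation}
The means follow gradient descent: $\bar f_{t+1}=\bar f_t-\eta_td_t$ with $d_t=A\bar f_t-P\gz$. Thus
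\[
\Ez(\bar f_{t+1})-\Ez(\bar f_t)=-2\eta_t\|d_t\|^2+\eta_t^2\la Ad_t,d_t\ra\le0.
\]
Since $\Ez$ is quadratic, \eqref{eq:var} with $\mu=0$ and \eqref{eq:steps} now yield
\[
\EJ[\Ez(f_{t+1})]=\Ez(\bar f_{t+1})+\EJ\|A^{1/2}(f_{t+1}-\bar f_{t+1})\|^2\le\Ez(0)+e_t/2.
\]
As $e_1=\Ez(0)$, induction gives $e_t\le2\Ez(0)$ for all $t\in[T]$. The claim follows from \eqref{eq:c} and \eqref{eq:var} with $\mu=\lambda$.
\end{proof}

\subsection{Deriving Total Error Bounds}
We now combine the two propositions. The results of Section \ref{sec:main} use only case I of the next theorem. Case II is the subsampling condition of \cite[Theorem 5.22]{LR}, stated in terms of $\NI(\lambda)=\sup_x\|\TL^{-1/2}K_x\|^2$.

\begin{thm}\label{thm:general}
Let the step-sizes satisfy \eqref{eq:steps}, and put $r=n^{-1/(2\zeta+\gamma+1)}$. Suppose that either\\
I) $\lambda=\kappa^2r$ and $m\ge8r^{-1}\log(1/\delta)$, or\\
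II) $\lambda=\|\TK\|r$ and $m\ge8\NI(\lambda)\log\frac{8\kappa^2}{\lambda\delta}$.\\
Then, with probability at least $1-4\delta$, for all $t\in[T]$,
\begin{equation}\label{eq:general}
\EJ[\mcE(f_{t+1})]-\mcE(\FH)\le q\Big(s_t^{-(2\zeta+1)}+(1+\lambda s_t)^2r^{2\zeta+1}\log^2\frac2\delta+(1+\lambda s_t)\frac{v_t}b\Big).
\end{equation}
In case I, $q\lesssim1$. In case II, $q$ depends only on $\kappa,M,\nu,R,\zeta,\gamma,c_\gamma$ and $\|\TK\|$.
\end{thm}
\begin{proof}
We treat case I here and case II in the appendix. Since $n\ge m\ge\log(1/\delta)$, Lemmas \ref{lem:u} and \ref{lem:conc} both apply. Their conclusions hold together with probability at least $1-3\delta$. From $1/n=r^{2\zeta+\gamma+1}$ and $r\le1$ we get
\[
\epsilon\le6Q(1+\sqrt{c_\gamma})\,r^{\zeta+1/2}\log\frac2\delta,\qquad c=2+\epsilon^2/\lambda\lesssim1.
\]
Now insert Propositions \ref{pro:mean} and \ref{pro:var} in \eqref{eq:decomp}, and use \eqref{eq:y}.
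\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $s_t=\eta t$ and $v_t=\eta\sum_{k=1}^t1/k\le2\eta\log T$, so \eqref{eq:eta} implies \eqref{eq:steps}. Apply case I with $\delta/4$ in place of $\delta$. Considering $rs_t\le1$ and $rs_t>1$ separately shows that
\[
r^{2\zeta+1}\le s_t^{-(2\zeta+1)}+s_t^2r^{2\zeta+3}.
\]
Hence \eqref{eq:general} gives \eqref{eq:main}. If $\eta T\simeq1/r$, then
\[
\eta\log T\lesssim\eta\log\frac n\eta=2\eta\log n+\eta\log\frac1{n\eta}\le2\eta\log n+\frac1n,
\]
and \eqref{eq:stop} follows because $1/n\le r^{2\zeta+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Assumption \ref{as:noise} holds with $M^2$ in place of $M$ and $\nu=2$. Assumptions \ref{as:source} and \ref{as:capacity} hold with $\zeta=0$, $R=1+\|\FH\|$, $\gamma=1$ and $c_\gamma=\kappa^2$. Substitute either choice of parameters in \eqref{eq:main}, with $t=T$.
\end{proof}

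\appendix
\section{Proof of Case II and Decaying Step-Sizes}
Case II differs from case I only in how \eqref{eq:u} and \eqref{eq:c} are obtained. As in \cite{RCR15,LR}, we use the operator Bernstein inequality (\cite[Theorem 7.7.1]{Tr15}; see \cite{Mi17} for the passage from matrices to operators). It reads as follows. Let $Y_1,\dots,Y_k$ be independent, centered, self-adjoint Hilbert--Schmidt operators. Suppose that $Y_i\preceq I$ and $\sum_i\mE Y_i^2\preceq V$, with $V$ of trace class. Then, for $a\ge\|V\|^{1/2}+1/3$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_{i=1}^kY_i\Big)>a\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{a^2/2}{\|V\|+a/3}\Big).
\]

\begin{proof}[Proof of Theorem \ref{thm:general}, case II]
Write $N=\NI(\lambda)$ and $S=\TK\TL^{-1}$. Then $\|S\|\le1$, and $\lambda\le\|\TK\|$ gives
\[
1/2\le\|S\|\le\tr S\le N\le\kappa^2/\lambda.
\]
For $k\in\{m,n\}$, take
\[
Y_i=S-(\TL^{-1/2}K_{x_i})\otimes(\TL^{-1/2}K_{x_i}),\qquad V=kNS,\qquad a=2k/3.
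\]
This value of $a$ is admissible because $k\ge16N\ge8$. The probability above is at most
\[
\frac{8\kappa^2}\lambda\exp\Big(-\frac{2k}{9N+2}\Big)\le\frac{8\kappa^2}\lambda\exp\Big(-\frac k{8N}\Big)\le\delta.
\]
So, with probability at least $1-2\delta$,
\[
\|h\|_\lambda^2\le3\Big(\frac1k\sum_{i=1}^kh(x_i)^2+\lambda\|h\|^2\Big)\qquad\text{for all }h\in H_K\text{ and }k\in\{m,n\}.
\]
For $k=n$ this is \eqref{eq:c} with $c=3$. For $k=m$, apply it to $h=\FH-P\FH$, which vanishes at $x_1,\dots,x_m$. By \eqref{eq:source},
\[
\|h\|_\lambda^2\le3\lambda\|h\|^2=3\lambda\la h,\FH\ra\le3R\lambda^{\zeta+1/2}\|h\|_\lambda.
\]
Thus \eqref{eq:u} holds with $u=P\FH$. Since $n\ge m\ge\log(1/\delta)$, Lemma \ref{lem:conc} gives \eqref{eq:eps} and \eqref{eq:y} outside a further event of probability at most $2\delta$, and
\[
\epsilon\le6Q\big(\kappa\|\TK\|^{-1/2}+\sqrt{c_\gamma}\,\|\TK\|^{-\gamma/2}\big)\,r^{\zeta+1/2}\log\frac2\delta.
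\]
Inserting Propositions \ref{pro:mean} and \ref{pro:var} in \eqref{eq:decomp} proves \eqref{eq:general}.
\end{proof}

Finally, let $\eta_t=\eta_1t^{-\theta}$ with $\theta\in[0,1)$. Then $\eta_1t^{1-\theta}\le s_t\le\eta_1t^{1-\theta}/(1-\theta)$. Using $\eta_k+\dots+\eta_t\ge(t+1-k)\eta_t$ and $k^{1-2\theta}\le t^{\max(1-2\theta,0)}$, we also get
\[
v_t\le\frac{\eta_1t^\theta}{t+1}\sum_{k=1}^tk^{1-2\theta}\Big(\frac1k+\frac1{t+1-k}\Big)\le2\eta_1t^{-\min(\theta,1-\theta)}(1+\log t).
\]
The step-size condition of \cite[Theorem 5.22]{LR} is that $8\kappa^2\eta_1(1+\log t)\le t^{\min(\theta,1-\theta)}$ for all $t\in[T]$, so it implies \eqref{eq:steps}. With these bounds on $s_t$ and $v_t$, case II of Theorem \ref{thm:general} gives that theorem up to the values of its constants. The dependence on $\delta$ is the same, and no separate lower bound on $n$ is needed.

\end{document}
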